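# A Short Convergence Proof for Distributed GNEP Dynamics without Multiplier Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-agent systems are modeled as games with shared constraints, known as Generalized Nash Equilibrium Problems (GNEPs). Yin recently showed that primal–dual dynamics reach an equilibrium without any exchange of multipliers, provided the game is strongly monotone, the individual constraints are convex, and the shared constraints are linear equalities. These dynamics are discontinuous, and the proof rests on an invariance principle for such systems.

This paper gives an elementary proof from one inequality that compares two trajectories. We compare a trajectory first with an equilibrium and then with its own time shift. The two bounds show that a continuous KKT residual has a finite integral, and convergence follows. No invariance principle, Barbalat lemma, or theory of maximal monotone operators is used. The proof also gives convergence of the multipliers to a single point, and stability under perturbations of all the initial multipliers.

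## 1. Introduction

When self-interested agents draw on a common resource, the choices available to each depend on the choices of the others. A team of robots whose centroid must lie at a given location is a simple example. The natural solution concept is the Generalized Nash Equilibrium (GNE).

Distributed algorithms usually find a GNE by making the agents agree on the multipliers of the shared constraints. Yin [1], and Yin, Hong, and Elia [2], showed that this agreement is unnecessary for linear equalities. The main theorem of [1] ("Global Asymptotic Stability and Convergence," Section 3.2) states that the equilibrium set of the resulting dynamics is globally asymptotically stable. The decisions converge to the GNE selected by the initialization, and the multipliers approach the set of KKT multipliers. Our purpose is to prove this theorem more simply.

### 1.1 Main Existing Proofs

For primal–dual dynamics, it is classical that the distance to an equilibrium does not increase [3]. The difficulty is that strong monotonicity gives a strict decrease only through the decisions. A further argument must show that the multipliers settle. Table 1 lists the closest such arguments.

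| Work | Setting | Tools for convergence |
|---|---|---|
| [1, 2], following [4] | The present one | Projected dynamical systems, continuous dependence on initial data, an invariance principle for discontinuous systems, and identification of the largest invariant set |
| [5] | Games with multiplier consensus | Stability theory of projected dynamical systems |
| [6] | Convex–concave saddle functions | Differential inclusions with maximal monotone operators |
| [7] | $C^2$ saddle functions | A Hessian description of limit sets, and a strict Lyapunov function |
| [8, Theorem 3.1] | Minimization under equalities only | Square integrability of the whole velocity through a Lagrangian identity, monotonicity of the speed, and Opial's lemma |

*Table 1: Convergence arguments for primal–dual dynamics.*

The closest in method is that of Niederländer [8], which also yields rates and holds in Hilbert space. It uses a single objective function and a continuous vector field. Neither is available here.

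### 1.2 The Contribution of this Paper

1. We prove convergence by using one inequality twice (Lemma 2 and Steps 1–3 of Theorem 1). The key observation is that the two resulting bounds control a *continuous* function that vanishes only at equilibria. We never study the motion on a limit set, and we never need the discontinuous dual velocity to decay.
2. The convergence argument needs only the existence of one equilibrium compatible with the initial multipliers. This condition is also necessary.
3. We prove stability in the full state space. The Lyapunov function of [1] treats perturbations that preserve the differences between the agents' multipliers.

The separate ingredients are known. Conservation of the multiplier differences is due to [1]. Lemma 2 is the usual monotonicity of the KKT operator [9], with one nonnegative term retained. Comparison with a time shift is standard for contraction semigroups [10], and the velocity bound it gives appears in the smooth case as [8, (6)]. The passage from one cluster point to a limit is Opial's argument [11].

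## 2. Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, $y_I$ is the subvector of $y$ with indices in $I$, and $\nabla h$ is the Jacobian of $h$. For $a\in\mathbb R$ and $m\ge0$, let $[a]^+_m=a$ if $m>0$, and $[a]_m^+=\max\{0,a\}$ if $m=0$. For vectors this is applied componentwise. Directly from the definition, $\|[a]^+_m\|\le\|a\|$ and

$$
\nu:=[a]^+_m-a\quad\text{satisfies}\quad \nu\ge0,\qquad m^\top\nu=0. \tag{1}
$$

Also, $[a]^+_m=0$ if and only if $a\le0$ and $m^\top a=0$.

### 2.2 Generalized Nash Equilibrium Problems (GNEPs)

There are $N$ agents with joint decision $z=(z_1,\dots,z_N)\in\mathbb R^n$. The shared constraints are $Az=c$, with $A\in\mathbb R^{o\times n}$. Agent $v$ takes part in the rows indexed by $I_v$ and solves

$$
\min_{z_v}\ f_v(z_v,z_{-v})\qquad\text{subject to}\qquad h_v(z_v)\le0,\quad (Az-c)_{I_v}=0. \tag{2}
$$

Every row belongs to some $I_v$, and $z_v$ occurs in no row outside $I_v$. Let $A_v$ be the submatrix with rows $I_v$ and the columns of $z_v$. Then the $v$-th block of $A^\top y$ is $A_v^\top y_{I_v}$.

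A point $z$ is a GNE if each $z_v$ solves (2) for the given $z_{-v}$. Write

$$
F=(\nabla_{z_v}f_v)_v,\qquad h=(h_v)_v=(h^1,\dots,h^q),\qquad \Omega=\{z: Az=c,\ h(z)\le0\}.
$$

**Assumption 1.** Each $f_v$ is convex and continuously differentiable in $z_v$. Each $h^j$ is convex with locally Lipschitz gradient. The map $F$ is locally Lipschitz, and for some $\delta>0$,

$$
(z-z')^\top\big(F(z)-F(z')\big)\ge\delta\|z-z'\|^2\qquad\text{for all }z,z'.
$$

**Assumption 2.** The set $\Omega$ is nonempty. At each GNE the Linear Independence Constraint Qualification (LICQ) holds: the rows of $A$ and the gradients of the active $h^j$ are linearly independent.

These are the hypotheses of [1], where feasibility is implicit and LICQ is imposed in Section 2.2.2; see also [2]. If LICQ is read agent by agent, it implies the joint form above. Indeed, the $v$-th block of a relation $A^\top y+\nabla h^\top\mu=0$ is $A_v^\top y_{I_v}+\nabla h_v^\top\mu_v=0$.

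We quote two textbook facts. They are used only in Lemma 1, and neither concerns dynamics.

**Proposition 1** ([12, Theorem 2.3.3]). *Let $\Omega$ be nonempty, closed, and convex, and let $H:\Omega\to\mathbb R^n$ be continuous and strongly monotone. Then exactly one $\bar z\in\Omega$ satisfies $H(\bar z)^\top(z-\bar z)\ge0$ for all $z\in\Omega$.*

**Proposition 2** ([13, Theorem 12.1]). *Consider the minimization of a $C^1$ function under finitely many $C^1$ equalities and inequalities. KKT multipliers exist at every local minimizer where LICQ holds.*

## 3. Linear Equality Shared Constraints

### 3.1 The Fully Distributed Algorithm

**Algorithm 1** ([1]). From arbitrary $z_v(0)$, $\lambda_v(0)$, and $\mu_v(0)\ge0$, each agent $v$ runs

$$
\begin{aligned}
\dot z_v&=-\nabla_{z_v}f_v(z)-A_v^\top\lambda_v-\nabla h_v(z_v)^\top\mu_v,\\
\dot\lambda_v&=(Az-c)_{I_v},\\
\dot\mu_v&=[h_v(z_v)]^+_{\mu_v}.
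\end{aligned}
$$

A *trajectory* is a locally absolutely continuous curve with $\mu\ge0$ that satisfies the equations almost everywhere. The right-hand sides vanish exactly when the KKT conditions of all the problems (2) hold. By convexity, the decision part of an equilibrium is therefore a GNE.

The equilibrium set is *stable* if each of its neighborhoods $U$ contains a neighborhood from which all trajectories stay in $U$. This holds whenever each equilibrium is Lyapunov stable. The set is *globally asymptotically stable* if, in addition, every trajectory approaches it.

### 3.2 An Auxiliary State

All copies of a shared multiplier integrate the same signal. Thus

$$
\lambda_v(t)=\lambda_v(0)+y_{I_v}(t),\qquad y(t):=\int_0^t\big(Az(s)-c\big)\,ds. \tag{3}
$$

Call $b:=(A_v^\top\lambda_v(0))_v$ the *offset* of the initial condition. For $x=(z,y,\mu)$, put

$$
G(x):=F(z)+b+A^\top y+\nabla h(z)^\top\mu .
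$$

Through (3), Algorithm 1 is equivalent to the autonomous system

$$
\dot z=-G(x),\qquad \dot y=Az-c,\qquad \dot\mu=[h(z)]^+_\mu, \tag{4}
$$

started at $(z(0),0,\mu(0))$. A point $x$ with $\mu\ge0$ is an equilibrium of (4) if and only if

$$
z\in\Omega,\qquad \mu^\top h(z)=0,\qquad G(x)=0. \tag{5}
$$

Such a point gives an equilibrium of Algorithm 1, with $\lambda_v=\lambda_v(0)+y_{I_v}$.

**Lemma 1 (Equilibria).** *Under Assumptions 1 and 2, system (4) has exactly one equilibrium $x^b=(z^b,y^b,\mu^b)$ for each offset $b$, and $x^b$ is continuous in $b$.*

*Proof of Lemma 1.*

**1. Existence and uniqueness.** By Proposition 1, exactly one $z^b\in\Omega$ satisfies

$$
(F(z^b)+b)^\top(z-z^b)\ge0\qquad\text{for all }z\in\Omega. \tag{6}
$$

A feasible deviation $z_v$ of agent $v$ keeps the joint decision in $\Omega$. It also satisfies $A_v(z_v-z_v^b)=0$, so $b$ drops out of (6). Hence $\nabla_{z_v}f_v(z^b)^\top(z_v-z_v^b)\ge0$, and $z^b$ is a GNE by convexity. In particular, LICQ holds at $z^b$.

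Condition (6) says that $z^b$ minimizes a linear function over $\Omega$, and (5) is the KKT system of this convex program. Thus (5) forces $z=z^b$. Multipliers exist by Proposition 2 and are unique by LICQ.

**2. Continuity.** Adding the inequalities (6) for $b$ and $b'$ gives $\delta\|z^{b'}-z^b\|\le\|b'-b\|$. Let $J$ index the inequalities active at $z^b$. For $b'$ near $b$, the other inequalities remain inactive, so their multipliers are zero. The matrix $C=[A^\top\ \ \nabla h_J(z^{b'})^\top]$ keeps full column rank. Therefore

$$
(y^{b'},\mu^{b'}_J)=-(C^\top C)^{-1}C^\top\big(F(z^{b'})+b'\big),
$$

which is continuous in $b'$. ∎

**Remark 1.** Adding $w_{I_v}$ to every $\lambda_v(0)$ adds $A^\top w$ to $b$ and leaves (6) unchanged. So $z^b$ depends only on the initial differences between the agents' multipliers. It is the "unique GNE" of the theorem in [1].

### 3.3 Convergence Analysis

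**Lemma 2 (Comparison of Two Trajectories).** *Let Assumption 1 hold, and let $x$ and $x'$ be trajectories of (4) with the same $b$. Put $\nu'=[h(z')]^+_{\mu'}-h(z')$. Then, almost everywhere,*

$$
-\frac{d}{dt}\,\frac12\|x-x'\|^2\ \ge\ \delta\|z-z'\|^2+\mu^\top\nu'\ \ge\ 0. \tag{7}
$$

*Proof of Lemma 2.* Write $\dot\mu=h(z)+\nu$ and $\dot\mu'=h(z')+\nu'$, and substitute (4). The terms containing $A$ and $b$ cancel, and $\mu^\top\nu=\mu'^\top\nu'=0$ by (1). The left side of (7) becomes

$$
\begin{aligned}
&(z-z')^\top\big(F(z)-F(z')\big)+\mu^\top\nu'+\mu'^\top\nu\\
&\quad+\mu^\top\big[h(z')-h(z)-\nabla h(z)(z'-z)\big]\\
&\quad+\mu'^\top\big[h(z)-h(z')-\nabla h(z')(z-z')\big].
\end{aligned}
$$

The first term is at least $\delta\|z-z'\|^2$. Both brackets are nonnegative by convexity, and $\mu,\mu',\nu,\nu'\ge0$. ∎

Existence of trajectories is standard [14]. For completeness we include the usual proof, by Picard iteration with Skorokhod's reflection formula [15].

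**Lemma 3 (Existence and Uniqueness of Trajectories).** *Let Assumption 1 hold, and suppose that (4) has an equilibrium. From each $x_0$ with $\mu_0\ge0$ there is a unique trajectory on $[0,\infty)$.*

*Proof of Lemma 3.* The map $\Phi(x)=(-G(x),Az-c,h(z))$ is locally Lipschitz. Given a continuous path $w$ starting at $x_0$, form $\Gamma w$ by adding to each $\mu$-coordinate $w^j$ the function

$$
k^j(t)=\max_{0\le s\le t}\max\{0,-w^j(s)\}.
$$

The map $\Gamma$ fixes the constant path $x_0$ and is $2$-Lipschitz in the supremum norm over time and coordinates. On a short time interval, $x\mapsto\Gamma\big(x_0+\int_0^{\cdot}\Phi(x)\big)$ is therefore a contraction of the closed unit ball around that constant path.

The fixed point is Lipschitz in time, has $\mu\ge0$, and satisfies the first two equations of (4). Moreover $\dot\mu^j=h^j(z)+\dot k^j$ almost everywhere, where $k^j$ is nondecreasing. Where $\mu^j>0$, the function $k^j$ is locally constant, so $\dot\mu^j=h^j(z)$. Where $\mu^j=0$, the function $\mu^j$ is at a minimum, so $0=\dot\mu^j\ge h^j(z)$ almost everywhere on that set. This is the third equation.

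Lemma 2 gives uniqueness. It also bounds the distance to the equilibrium, and hence the velocity. The trajectory thus has a limit at any finite endpoint and can be continued. ∎

**Theorem 1 (Global Asymptotic Stability and Convergence).** *Let Assumption 1 hold.*

*(a) Fix an initial condition for which (4) has an equilibrium $x^\star=(z^\star,y^\star,\mu^\star)$. The distance from $x(t)$ to each equilibrium of (4) is nonincreasing. The decisions $z(t)$ converge to the GNE $z^\star$, and $(\lambda(t),\mu(t))$ converges to a vector of KKT multipliers at $z^\star$.*

*(b) If Assumption 2 also holds, then (a) applies to every initial condition, with $z^\star=z^b$. Every equilibrium of Algorithm 1 is Lyapunov stable, and the equilibrium set is globally asymptotically stable.*

*Proof of Theorem 1.*

**1. Comparison with an equilibrium.** Take $x'\equiv x^\star$ in (7), so that $\nu'=-h(z^\star)$. Then $\|x(t)-x^\star\|$ is nonincreasing, and

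$$
\int_0^\infty\Big(\delta\|z-z^\star\|^2-\mu^\top h(z^\star)\Big)dt\le\frac12\|x(0)-x^\star\|^2. \tag{8}
$$

This holds for any equilibrium of (4). In particular $x$ is bounded, so (4) gives $\|\dot x\|\le M$ almost everywhere, for some constant $M$.

**2. Comparison with a time shift.** For $s>0$, take $x'(t)=x(t+s)$ in (7) and integrate:

$$
\delta\int_0^\infty\|z(t+s)-z(t)\|^2dt\le\frac12\|x(s)-x(0)\|^2\le\frac12M^2s^2 .
$$

Divide by $s^2$ and let $s\to0$. Since $\dot z=-G(x)$, Fatou's lemma gives

$$
\int_0^\infty\delta\|G(x)\|^2dt\le\frac12M^2. \tag{9}
$$

**3. Convergence.** On the set $\{\mu\ge0\}$, define the residual

$$
R(x):=\delta\|z-z^\star\|^2+\mu^\top\big(-h(z^\star)\big)+\delta\|G(x)\|^2 .
$$

It is a sum of three continuous nonnegative terms. By (8) and (9), it has a finite integral along the trajectory. Hence $R(x(t_k))\to0$ for some $t_k\to\infty$. Since $x$ is bounded, we may assume $x(t_k)\to\bar x$. Then $R(\bar x)=0$, that is,

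$$
\bar z=z^\star\in\Omega,\qquad \bar\mu^\top h(\bar z)=0,\qquad G(\bar x)=0 .
$$

These are the conditions (5), so $\bar x$ is an equilibrium. By Step 1, $\|x(t)-\bar x\|$ is nonincreasing. It tends to zero along $t_k$, so $x(t)\to\bar x$. Together with (3), this proves (a).

**4. Stability.** Under Assumption 2, Lemma 1 supplies the equilibrium required in (a) for every initial condition.

Let $(\hat z,\hat\lambda,\hat\mu)$ be any equilibrium of Algorithm 1, and let $\hat b$ be its offset. By uniqueness in Lemma 1, $x^{\hat b}=(\hat z,0,\hat\mu)$. For an initial condition with offset $b$, Step 1 gives $\|x(t)-x^b\|\le\|x(0)-x^b\|$. Therefore

$$
\sup_{t\ge0}\|x(t)-x^{\hat b}\|\le\|x(0)-x^{\hat b}\|+2\|x^b-x^{\hat b}\| .
$$

As the initial condition tends to $(\hat z,\hat\lambda,\hat\mu)$, the right side tends to zero by Lemma 1. By (3), so does $\sup_t\|\lambda_v(t)-\hat\lambda_v\|$ for each $v$. This proves (b). ∎

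**Remark 2.** Part (a) uses no constraint qualification and allows nonunique multipliers. It covers every initial condition for which the conclusion of [1] holds. To see this, suppose that the multipliers approach the set of KKT multipliers at $z^\star$. That set is a polyhedron. By (3), it is at distance zero from the affine set

$$
\big\{\big((\lambda_v(0)+y_{I_v})_v,\ \mu\big):y\in\mathbb R^o,\ \mu\in\mathbb R^q\big\}.
$$

The difference of two polyhedra is closed, so the two sets meet. A common point gives a solution of (5).

**Remark 3.** In (b), LICQ cannot be replaced by the bare existence of KKT multipliers at every GNE. Take two scalar agents with $f_v=z_v^2/2$, the shared constraint $z_1+z_2=0$, and the individual constraint $z_1^2\le0$. The only GNE is $z=0$. Its KKT multipliers are $\lambda_1=\lambda_2=0$, with any $\mu\ge0$. Since $\lambda_1-\lambda_2$ is conserved, the multipliers cannot approach this set when $\lambda_1(0)\ne\lambda_2(0)$.

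## 4. Conclusion and Discussion

The convergence theorem of [1] follows from two uses of inequality (7). Comparison with an equilibrium controls feasibility and complementarity, and comparison with a time shift controls stationarity. These steps need only continuity of $F$ and $\nabla h$. The Lipschitz hypotheses serve only to construct the trajectory.

The argument depends on the offset being constant. With shared inequality constraints, the differences between multipliers can change over time, so a time shift need not solve the same reduced system. We make no claim about that case.
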